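# Learning from Block Totals in a Persistent M/M/1 Queue: A Sharp Trade-off Between Cost Readings and Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Nozohour Yazdi and Zhao select a queueing control from the total cost and duration of a few operating blocks, on a queue that is never reset. Their error bound is of order $1/N$ after $N$ arrivals. We determine how far any use of such totals can improve on it. The setting is their $M/M/1$ workload model with finitely many stable actions and known arrival rates and speeds. We let the mean work be unknown and possibly action dependent. A learner adaptively chooses at most $J$ single-action windows and sees only the cost and duration of each.

Let $J=o(N)$, and take two instances with ordered loads and no common optimal action. The smallest worst-case error over the pair is $\exp\{-(\gamma_*+o(1))\sqrt{JN}\}$, with $\gamma_*$ explicit. We also consider certifying the best action with error at most $\delta$, uniformly over loads below a known bound. When $1\ll J\ll\log(1/\delta)$, every nondegenerate instance has a sharp threshold at $JN=\Gamma^2\log^2(1/\delta)$, where $\Gamma$ is an explicit weighted sum of inverse square roots of the optimality gaps. Near this threshold, a successful learner spends almost none of its budget on the best action.

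The main step bounds the likelihood ratio of one exact reading. A lighter queue can reproduce the totals of $n$ arrivals to a heavier queue at a logarithmic cost of order $\sqrt n$.

## 1 Introduction

An operator who compares prices or capacities often works from aggregate accounts. Each control is used for a while, and its total cost and elapsed time are recorded. Nozohour Yazdi and Zhao [1] build a learning method on these data. They rank actions by
$$
\frac{\text{total cost of the action's blocks}}{\text{total duration of the action's blocks}}
$$
and refine the $K$ leaders on successively finer grids. For an $M/M/1$ workload model with stage budgets proportional to $N$, they bound the error probability by $O(1/N)$. Their sufficient sample size for error $\delta$ is therefore of order $1/\delta$ [1, Proposition 4.4 and Corollary 4.8].

Classical selection theory suggests that $\log(1/\delta)$ should be attainable. It is known that time averages of a queue do not concentrate exponentially above their mean. That fact concerns one statistic, however. It does not exclude a better rule that knows the model, combines the exact real-valued totals nonlinearly, and adapts the order and length of its blocks.

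We show that the limitation lies in the totals themselves. For the model of Section 2, a nondegenerate instance, and a number of readings that grows more slowly than $\log(1/\delta)$, certification requires
$$
\boxed{\text{readings}\times\text{arrivals}\ \ge\ (1-o(1))\,\Gamma^2\log^2(1/\delta).}
$$
The constant is attained when the number of readings also tends to infinity.

There are four contributions, all for this model.

(i) We prove a change-of-measure inequality for every adaptive learner with $N$ arrivals and $J$ readings (Theorem 4.1). It holds although the inherited workload is hidden and links successive readings.

(ii) We find the exact error exponent for two instances with ordered loads and no common optimal action, for every $J=o(N)$ (Theorem 4.2). With a bounded number of blocks, as in [1], no rule attains error $e^{-\omega(\sqrt N)}$ on both.

(iii) Under the guardian-margin hypotheses of [1], Top-$K$ search with medians of window averages attains error $e^{-c\sqrt{JN}}$ (Theorem 4.3). This modification uses no model information.

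(iv) We determine the instance-wise certification threshold for $1\ll J\ll\log(1/\delta)$, with a strong converse (Theorem 4.4). The optimal procedure reads the apparent winner once and spends the remaining budget on the apparent losers.

### 1.1 Related literature and positioning

The asymmetry between the two tails of a queueing average is due to Meyn [2] and was developed by Duffy and Meyn [3]. Blanchet, Glynn, and Meyn [4] identified the speed $\sqrt n$ for the $M/M/1$ sample mean, and Bazhba et al. [5] proved a sample-path version for reflected random walks. Duffy and Meyn [6] found the logarithmic tail of the area of a random-walk busy period. Perfilev and Wachtel [7] obtained local asymptotics for the area of a lattice excursion. Our Lemmas 4.2 and 4.3 are workload versions of these known tail estimates, and the constant $\kappa$ below is given by the formula of [6]. The new step is to pass from tails of one statistic to a likelihood-ratio bound for all adaptive uses of the readings.

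With full observations, selection error typically decays exponentially [8]. Garivier and Kaufmann [9] found the exact coefficient of $\log(1/\delta)$ for independent exponential-family arms. Moulos [10] treats finite Markov arms, and Wang [11] treats finite decision processes on one continuing trajectory. Their complexities also scale with $\log(1/\delta)$. Batched exploration [12] limits how often the learner adapts, but reveals every sample in a batch. Glynn and Juneja [13] rule out logarithmic complexity for rich classes of unbounded distributions. Here each action has only one unknown parameter, and the loss comes from aggregation.

We also borrow three standard ideas: change of measure [14], the median of means [15], and exploration followed by verification [16].

Section 2 defines the observation model, and Section 3 gives the certification procedure. Section 4 contains the results and proofs. Section 5 gives two examples, and Section 6 discusses scope.

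## 2 Persistent Queueing Control with Cost Readings

Let $\mathcal A$ be a set of $M\ge2$ actions. Action $a$ has a known Poisson arrival rate $\lambda_a$, speed $\mu_a$, and price $p_a$. Put $\sigma_a=\mu_a/\lambda_a$. A job arriving under $a$ brings exponential work with mean $\rho_a\sigma_a$, so $\rho_a$ is the load. The *instance*
$$
\rho=(\rho_a)_{a\in\mathcal A}\in(0,\bar\rho]^{\mathcal A}
$$
is unknown, while $\bar\rho<1$ is known. The model of [1, Section 4.4] is the instance $\rho_a=\lambda_a/\mu_a$.

Actions change immediately after arrivals, and unfinished work is kept. If $a$ is in force for arrival $i$, the workload just after that arrival is
$$
X_i=(X_{i-1}-\sigma_aA_i)^++\rho_a\sigma_a\xi_i,\qquad X_0=0, \tag{1}
$$
where all $A_i,\xi_i$ are independent unit exponentials. Cost accrues at rate $W+\mu_a$, where $W$ is the current workload, and each arrival earns $p_a$. The steady-state cost rate is $f_a(\rho_a)$, where
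$$
f_a(r)=\sigma_a\varphi(r)+\mu_a-p_a\lambda_a,\qquad \varphi(r)=\frac{r^2}{1-r}.
$$
An action is *optimal* if it minimizes $f_a(\rho_a)$.

**Windows and learners.** A *window* $(a,n)$ operates $a$ for $n\ge1$ consecutive arrivals. Its *reading* is its exact duration and total cost. An *$(N,J)$-learner* plays at most $J$ rounds. In each round it chooses a possibly empty sequence of actions for unrecorded arrivals, followed by a window. These choices may depend on all earlier readings and on an independent random seed. Unrecorded arrivals yield no data. The learner uses at most $N$ arrivals in all, and then outputs an action or abstains.

Let $J_a$ be the number of windows of action $a$, and $N_a$ the number of arrivals in them. A *guarded window* $(a,g,n)$ consists of $g$ unrecorded arrivals under $a$ followed by the window $(a,n)$. A learner is *$\delta$-correct* if, at every instance, it outputs a nonoptimal action with probability at most $\delta$.

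**Remark 2.1 (Relation to Top-$K$ search).** Take $\mathcal A$ to be the master grid of a hierarchy with stages $0,\dots,L$. With a fixed or independently randomized block order, the procedure of [1] is an $(N,J)$-learner with $J=(L+1)M$. Although it operates many cycles, its decisions depend only on block totals.

**The standard queue.** Within a window of action $a$, multiply time by $\lambda_a$ and divide workload by $\sigma_a$. This gives a queue with arrival rate one, speed one, interarrival times $A_i$, and work requirements $\zeta_i=r\xi_i$, where $r=\rho_a$. Write $P_x^r$ for its law from initial workload $x$. Let $T_n$ be the time of arrival $n$, and let $Y_n=\int_0^{T_n}W(u)\,du$ be the *area*. A reading is equivalent to $(T_n,Y_n)$. Put
$$
F_n^r(y)=P_0^r(Y_n\le y),\qquad \bar F_n^r=1-F_n^r .
$$
For $0<r\le s<1$, define
$$
\kappa(r)=\frac{\sqrt{2(1-r^2+2r\log r)}}{r},\qquad
\gamma(r,s)=\kappa(r)\sqrt{\varphi(s)-\varphi(r)}. \tag{2}
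$$

## 3 Pilot-and-Verify Learning

**Why verify the losers?** A low area is strong evidence of a low load, because it requires the queue to stay small throughout the window. A high area is weak evidence of a high load, because one busy period can produce it. A short pilot therefore bounds the leader's cost from above. The expensive task is to show that no other action was merely unlucky.

The following procedure is intended for large $J$ and large $b=N/J$. Set
$$
\alpha=\min\{b,J\}^{-1/8},\qquad n_0=\lfloor\alpha N/M\rfloor,\qquad
g=\lfloor\alpha b\rfloor,\qquad n=\lfloor(1-2\alpha)b\rfloor .
$$

**Step 1.** Run one window $(a,n_0)$ for each action. If its area is $y_a$, set
$$
\hat\rho_a=\sup\{r\in(0,\bar\rho]:F^r_{n_0}(y_a)>\delta/(2M)\}.
$$

**Step 2.** Let $\hat a$ minimize $f_a(\hat\rho_a)$, with minimum $\hat f$. Abstain if there is a tie. Put $\hat{\mathcal R}=\{a\ne\hat a:f_a(0)<\hat f\}$. For $a\in\hat{\mathcal R}$, define $\hat r_a<\hat\rho_a$ by $f_a(\hat r_a)=\hat f$. Let $\hat\pi$ be the probability vector on $\hat{\mathcal R}$ proportional to $1/\gamma(\hat r_a,\hat\rho_a)$.

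**Step 3.** For each $a\in\hat{\mathcal R}$, in a fixed order, run
$$
k_a=\big\lfloor\{\alpha+(1-2M\alpha)\hat\pi_a\}J\big\rfloor
$$
guarded windows $(a,g,n)$.

**Step 4.** Put
$$
t_a=\frac{\log(4/\delta)+J}{(1-2\alpha)k_a},\qquad
y_a^*=\min\{y:\bar F^{\hat r_a}_{n+g}(y)\le e^{-t_a}\}.
$$
Output $\hat a$ if, for every $a\in\hat{\mathcal R}$, at least $(1-\alpha)k_a$ of its Step 3 areas exceed $y_a^*$. Otherwise abstain.

**Budgets.** For large $b$ and $J$, we have $k_a\ge\alpha J/2$ and $\sum_ak_a\le(1-M\alpha)J\le J-M$. The number of arrivals is at most $\alpha N+J(1-\alpha)b=N$. Hence this is an $(N,J)$-learner. Its critical values come from the standard queue and do not involve the unknown instance.

## 4 Theoretical Guarantees

We first collect queueing estimates. We then bound the information in one reading and add these bounds along an adaptive trajectory. The last two subsections derive the selection results. The symbols $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they may depend on the known parameters, the loads, and any fixed tolerances, but not on budgets, initial states, or the learner.

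### 4.1 Queueing estimates

We repeatedly couple paths through the same variables $A_i,\xi_i$. The workload is then nondecreasing in the initial state and in the load. At a common load, the path from $x$ exceeds the path from zero by at most $x$, and the two agree once the former has emptied.

**Lemma 4.1 (Common drift).** *There are $\theta>0$, $q\in(0,1)$ and $C_0\ge1$, depending only on $\bar\rho$ and the $\sigma_a$, with the following property. Put $V(x)=e^{\theta x}$, and let $U_i$ be the event that none of the first $i$ arrivals finds the system empty. For every instance and predictable action sequence,*
$$
E_xV(X_i)\le q^iV(x)+C_0,\qquad E_x[V(X_i);U_i]\le q^iV(x). \tag{3}
$$
*The same conclusions hold for a standard queue of fixed load.*

*Proof.* For small $\theta>0$ and all $a$,
$$
Ee^{\theta\sigma_a(\rho_a\xi_1-A_1)}\le\frac1{(1-\theta\sigma_a\bar\rho)(1+\theta\sigma_a)}\le q<1 .
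$$
By (1), $E_x[V(X_1);U_1]\le qV(x)$ and $E_x[V(X_1);U_1^c]\le C$. Iterate. ∎

Let $\nu$, $\tau$ and $B$ be the number of jobs, the length, and the area of a busy period of the standard queue. We use the classical facts that $\nu$ and $\tau$ have exponential tails, that $E\nu=1/(1-r)$, and that $EB=\varphi(r)/(1-r)$ by renewal reward.

**Lemma 4.2 (Area of a busy period; cf. [6]).** *As $y\to\infty$, $\log P^r(B>y)\sim-\kappa(r)\sqrt y$.*

*Proof.* Let $\zeta$ be the first job's work, and let $S(u)$ be the work arriving in the next $u$ time units minus $u$. Then $Ee^{vS(u)}=e^{u\Lambda(v)}$, with $\Lambda(v)=rv/(1-rv)-v$. The positive zero of $\Lambda$ is $v_*=(1-r)/r$, and integration gives
$$
I:=-\int_0^{v_*}\Lambda(v)\,dv=\kappa(r)^2/4 .
$$
Since $\int_0^tS(u)\,du=\int_0^t(t-u)\,dS(u)$,
$$
E\exp\Big\{\frac{v_*}t\int_0^tS(u)\,du+\frac{tI}{v_*}\Big\}=1,\qquad t>0. \tag{4}
$$

*Upper bound.* If $\tau\in(m-1,m]$, then $\int_0^m(\zeta+S(u))\,du\ge B-1$, because $S$ decreases at most at unit speed. Also $Ee^{v_*\zeta}=1/r$. Markov's inequality and (4) give, for every $\eta\in(0,1)$,
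$$
P(B>y+1)\le\frac1r\sum_{m\ge1}e^{-v_*y/m-mI/v_*}
\le\frac1r\,e^{-2\sqrt{(1-\eta)Iy}}\sum_{m\ge1}e^{-\eta mI/v_*}.
$$

*Lower bound.* Take $t=v_*\sqrt{y/I}$ and use the variable in (4) as a density. Under the new law, $S$ has independent increments on $[0,t]$, variance $O(t)$, and mean
$$
\psi(u)=-\frac t{v_*}\Lambda\big(v_*(1-u/t)\big)\ge0,\qquad\text{with }\int_0^t\psi(u)\,du=y .
$$
By Kolmogorov's inequality, the event $\sup_{u\le t}|S(u)-\psi(u)|\le t^{2/3}$ has new probability tending to one. On this event the density is at most $\exp\{2\sqrt{Iy}+v_*t^{2/3}\}$. If also $\zeta>t^{2/3}$, then $\zeta+S>\psi$ on $[0,t]$, so $B>y$. Thus $P(B>y)\ge\exp\{-2\sqrt{Iy}-O(y^{1/3})\}$. ∎

**Lemma 4.3 (Tails of a window).** *For fixed $r\in(0,1)$ and $\varepsilon>0$,*
$$
F_n^r\big((\varphi(r)-\varepsilon)n\big)\le Ce^{-cn},\qquad
\bar F_n^r\big((\varphi(r)+\varepsilon)n\big)\le e^{-(\kappa(r)-o(1))\sqrt{\varepsilon n}}. \tag{5}
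$$

*Proof.* Fix a small $\eta>0$ and put $m_\pm=\lfloor(1\pm\eta)(1-r)n\rfloor$. Outside an event of probability $Ce^{-cn}$, the first $m_-$ busy periods contain fewer than $n$ jobs and the first $m_+$ contain at least $n$. In that case
$$
\sum_{i\le m_-}B_i\le Y_n\le\sum_{i\le m_+}B_i .
$$
Chernoff's bound for nonnegative independent variables proves the first claim.

For the second claim we use the usual truncation argument for stretched-exponential sums [17]. Put $y=(\varepsilon-\eta\varphi(r))n$, fix $0<k<\kappa(r)$, and let $v=k/\sqrt y$. On $\{B\le y\}$ we have $vB\le k\sqrt B$. By Lemma 4.2,
$$
E[e^{vB};B\le y]\le1+vEB+v^2E[B^2e^{k\sqrt B}]\le e^{vEB+Cv^2}.
$$
Consequently
$$
P\Big(\sum_{i\le m_+}B_i>m_+EB+y\Big)\le m_+P(B>y)+e^{-k\sqrt y+Cm_+v^2}.
$$
Here $m_+v^2$ is bounded. Let $k\uparrow\kappa(r)$ and $\eta\downarrow0$. ∎

### 4.2 The information in one reading

A tail estimate shows that a light queue can produce a large area. To defeat every learner, it must produce the *exact* duration and area of a heavier queue. We also match the terminal workload, so that the imitation can continue in the next window.

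Fix $0<r<s<1$, and put $\Delta=\varphi(s)-\varphi(r)$ and $\gamma=\gamma(r,s)$. Let $Z=(T_n,Y_n,X_n)$ in the standard queue. For $0<\eta<\Delta/5$, define
$$
D_n=\{(t,y,z):|t-n|\le n^{2/3},\ |y-\varphi(s)n|\le\eta n,\ 0<z\le n^{1/4}\}.
$$
Lebesgue measure on $\mathbb R^3$ is denoted by $|\cdot|$.

**Lemma 4.4 (Exact imitation by the lighter queue).** *For all sufficiently large $n$, all $x\le n^{1/4}$, and all Borel sets $H\subseteq D_n$,*
$$
P_x^r(Z\in H)\ge\exp\{-(\gamma+10\sqrt\eta/r)\sqrt n\}\,|H| .
$$

*Proof.* One large busy period will supply most of the missing area. The last two jobs will then set all three coordinates exactly.

Let $\mathcal O$ be the event that arrival $n-1$ finds the system empty. On $\mathcal O\cap\{A_n>\zeta_{n-1}\}$,
$$
Z=(T_{n-1}+A_n,\ Y_{n-1}+\zeta_{n-1}^2/2,\ \zeta_n).
$$
The triple $(A_n,\zeta_{n-1},\zeta_n)$ is independent of $(\mathbf 1_{\mathcal O},T_{n-1},Y_{n-1})$. Hence the law of $Z$ dominates the measure with density
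$$
E_x^r\big[\mathbf 1_{\mathcal O}\,\chi(t-T_{n-1},\,y-Y_{n-1},\,z)\big], \tag{6}
$$
where
$$
\chi(u,w^2/2,z)=\frac{e^{-u-(w+z)/r}}{r^2w}\quad\text{for }u>w>0,\ z>0,
$$
and $\chi=0$ elsewhere.

Fix $(t,y,z)\in D_n$ and put $h=\sqrt{\eta n}$. We restrict (6) to four successive events. All estimates are uniform in $x,t,y,z$.

(a) Require $A_1\in(x,x+1]$. This has probability at least $\frac12e^{-n^{1/4}}$. The first arrival finds the system empty, and the area before it is at most $\sqrt n/2$.

(b) Require the ensuing busy period to satisfy
$$
(\Delta-5\eta)n<B\le(\Delta-4\eta)n,\qquad \nu\le n^{2/3},\qquad\tau\le n^{2/3}.
$$
By Lemma 4.2, the first condition has probability $\exp\{-(\kappa(r)+o(1))\sqrt{(\Delta-5\eta)n}\}$. The other two fail with probability at most $Ce^{-cn^{2/3}}$. Thus (b) has conditional probability at least $e^{-\gamma\sqrt n}$.

(c) At the end of this busy period, a fresh empty queue starts. Consider its first $m=n-2-\nu$ arrivals. Require that $T_{n-2}\in[t-6h,t-6h+1]$, that the area of this phase is within $\eta n$ of $\varphi(r)n$, and that $X_{n-2}\le h$.

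The first requirement places a $\operatorname{Gamma}(m,1)$ variable in a unit interval at distance $O(n^{2/3})$ from its mean. By Stirling's formula, this has probability at least $e^{-Cn^{1/3}}$. By (5) and (3), the other requirements fail with probability at most $Ce^{-c\sqrt n}$, which is much smaller. Thus (c) has conditional probability at least $\frac12e^{-Cn^{1/3}}$.

(d) Require $A_{n-1}\in(h,h+1]$. This has probability at least $\frac12e^{-h}$. It forces $\mathcal O$ and adds area at most $\eta n/2$.

On these four events,
$$
5h-2\le t-T_{n-1}\le5h,\qquad(\varphi(s)-6\eta)n\le Y_{n-1}\le(\varphi(s)-2\eta)n .
$$
Therefore $w=\sqrt{2(y-Y_{n-1})}$ lies in $[h,4h]$ and is smaller than $t-T_{n-1}$. The integrand in (6) is at least $\exp\{-5h-4h/r-o(\sqrt n)\}$. Multiplying the bounds shows that (6) is at least
$$
\exp\{-\gamma\sqrt n-(6+4/r)h-o(\sqrt n)\}.
$$
Since $6+4/r<10/r$, the lemma follows. ∎

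We also need to know that the heavier queue does not concentrate its readings on a very small set.

**Lemma 4.5 (Spread of the heavier queue).** *For all sufficiently large $n$ and all $x\le n^{1/4}$, there is an event $\Omega$ with $P_x^s(\Omega^c)\le Ce^{-cn^{1/4}}$ such that, for every Borel set $H$,*
$$
P_x^s(\Omega,\ Z\in H)\le ns^{-2}\,|H\cap D_n| .
$$

*Proof.* Call job $i$ *isolated* if it finds the system empty and $1\le\zeta_i<A_{i+1}$. Let $\Omega$ be the event that $Z\in D_n$ and some job $i\le n-1$ is isolated.

Fix $i$ and condition on all variables except $A_{i+1},\zeta_i,\zeta_n$. When $i$ is isolated, $Z$ equals a fixed vector plus $(A_{i+1},\zeta_i^2/2,\zeta_n)$. On $\{\zeta_i\ge1\}$, this triple has density at most $s^{-2}$. Summing over $i$ proves the displayed bound.

It remains to bound $P_x^s(\Omega^c)$. Gamma tails and (3) handle the conditions on $T_n$ and $X_n$. Put $k=\lceil\sqrt n\rceil$. By (3), outside an event of probability $Ce^{-c\sqrt n}$, one of the first $k$ arrivals finds the system empty and $T_k\le2k$. The path then agrees with the empty-start path from arrival $k$ onward. Their areas differ by at most $2kx=o(n)$, so (5) handles the condition on $Y_n$.

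Finally, except with probability $Ce^{-cn}$, the empty-start path completes at least $\lfloor(1-s)n/2\rfloor$ busy periods before arrival $n$. Those numbered above $k$ begin after arrival $k$. Each busy period independently consists of one isolated job with a fixed positive probability. Hence an isolated job exists outside a further event of probability $Ce^{-cn}$. ∎

**Proposition 4.1 (Likelihood ratio of one window).** *Let $0<r\le s<1$. Let $\ell$ be the logarithm of the density of the law of $Z$ under $P_x^s$ with respect to its law under $P_x^r$. For every $\varepsilon>0$ there is $C$ such that, for all $n\ge1$ and $x\ge0$,*
$$
E_x^s\Big[\big(\ell(Z)-(\gamma(r,s)+\varepsilon)\sqrt n\big)^+\Big]\le C(1+x)^4 .
$$

*Proof.* The case $r=s$ is trivial. Otherwise the likelihood ratio of the whole path is
$$
\mathcal L=\prod_{i\le n}\frac rs\,e^{(1/r-1/s)\zeta_i},
$$
and $e^{\ell(Z)}=E_x^r[\mathcal L\mid Z]$. For a small fixed $u>0$, Jensen's inequality gives
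$$
E_x^se^{u\ell(Z)}=E_x^re^{(1+u)\ell(Z)}\le E_x^r\mathcal L^{1+u}\le C^n .
$$
Thus $P_x^s(\ell(Z)>v)\le C^ne^{-uv}$, and so $E_x^s[(\ell(Z)^+)^2]\le Cn^2$. This proves the claim when $n$ is bounded or $n\le x^4$.

In the remaining case, choose $\eta$ with $10\sqrt\eta/r\le\varepsilon/2$, and let $H=\{\ell>(\gamma+\varepsilon)\sqrt n\}$. By Markov's inequality, $P_x^r(Z\in H)\le e^{-(\gamma+\varepsilon)\sqrt n}$. Lemma 4.4 then gives $|H\cap D_n|\le e^{-\varepsilon\sqrt n/2}$, and Lemma 4.5 gives $P_x^s(Z\in H)\le Ce^{-cn^{1/4}}$. By Cauchy–Schwarz, the expectation in the statement is at most $Cne^{-cn^{1/4}}\le C$. ∎

### 4.3 Change of measure on a persistent trajectory

**Theorem 4.1 (Adaptive change of measure).** *Let $\rho'\le\rho$ coordinatewise, and put*
$$
\Xi=\sum_{a\in\mathcal A}\gamma(\rho'_a,\rho_a)\sqrt{J_aN_a}.
$$
*For every $\varepsilon>0$ there is $C$ with the following property. For all $1\le J\le N$, every $(N,J)$-learner, every event $\mathcal E$ determined by its seed and readings, and every $v\ge0$,*
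$$
P_\rho(\mathcal E,\ \Xi\le v)\le e^{v+\varepsilon\sqrt{JN}}P_{\rho'}(\mathcal E)+C(J/N)^{1/6}. \tag{7}
$$

*Proof.* Enlarge the record by the workload at both ends of every window. The learner's choices are the same functions of this record under both instances. By the Markov property, its log-likelihood ratio is a sum with one term for each window and one for each nonempty unrecorded stretch.

*Windows.* Consider a window $(a,n)$ that starts from $x$. By Proposition 4.1, its term is at most $(\gamma(\rho'_a,\rho_a)+\varepsilon/2)\sqrt n$ plus a nonnegative remainder whose conditional mean under $\rho$ is at most $C(1+x)^4$.

*Unrecorded stretches.* Given the preceding record, the stretch is a fixed action sequence. Suppose it leads from $x$ to $x'$ and ends with action $a$. Under $\rho$, the density of $x'$ is at most $1/(\rho_a\sigma_a)$, because of the last job's work.

Let $X^-$ be the workload at the start of the last step. Under $\rho'$, the last arrival finds the system empty with probability
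$$
Ee^{-X^-/\sigma_a}\ge e^{-EX^-/\sigma_a}\ge e^{-C(1+x)},
$$
where we used $\theta EX^-\le\log EV(X^-)$ and (3). The density of $x'$ under $\rho'$ is therefore at least $e^{-C(1+x+x')}$. Hence the stretch contributes at most $C(1+x+x')$, whatever its length.

*Summation.* By Cauchy–Schwarz, the full log-likelihood ratio is at most
$$
\Xi+\tfrac\varepsilon2\sqrt{JN}+R,\qquad R\ge0,\qquad
E_\rho R\le C\,E_\rho\sum_{i\in\mathcal I}(1+X_i)^4 .
$$
Here $\mathcal I$ consists of zero and the window endpoints, so $|\mathcal I|\le2J+1$. Continue the trajectory to arrival $N$ with a fixed action. Hölder's inequality, Jensen's inequality and (3) give
$$
E_\rho R\le C(2J+1)^{2/3}\Big(\sum_{i=0}^NE_\rho(1+X_i)^{12}\Big)^{1/3}\le CJ^{2/3}N^{1/3}.
$$
Thus $P_\rho(R>\frac\varepsilon2\sqrt{JN})\le C(J/N)^{1/6}$. On the rest of $\mathcal E\cap\{\Xi\le v\}$, the likelihood ratio is at most $e^{v+\varepsilon\sqrt{JN}}$. ∎

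### 4.4 Fixed-budget error and Top-$K$ search

The upper bounds count windows with unusually high or low area. Guards make it costly for one backlog to contaminate many windows.

**Lemma 4.6 (Counting guarded windows).** *Suppose a deterministic schedule starts from workload $x$ and contains $k$ guarded windows $(a,g,n)$. For all $y$ and all real $i,j>0$:*

*(a) If $\rho_a\ge s$, the probability that at least $j$ areas are at most $y$ is at most $2^kF_n^s(y)^j$.*

*(b) If $\rho_a\le r<1$, the probability that at least $i+j$ areas exceed $y$ is at most*
$$
2^k\big\{\bar F^r_{n+g}(y)^i+V(x)(2C_0q^g)^j\big\}.
$$

*Proof.* For (a), each area dominates that of an empty-start queue with load $s$, driven by the same $n$ pairs of variables. These comparison areas are independent. Take a union bound over subsets of windows.

For (b), say that a guard *fails* if none of its arrivals finds the system empty. If it does not fail, the window's area is at most that of an empty-start queue with load $r$, driven by the same $g+n$ pairs. These comparison areas are again independent. Either at least $i$ of them exceed $y$, or at least $j$ guards fail.

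By (3), an arbitrary stretch multiplies the conditional mean of $V$ by at most $2C_0$. A guard, restricted to failure, multiplies it by at most $q^g$. Since $V\ge1$, any $m$ specified guards all fail with probability at most $V(x)(2C_0q^g)^m$. Union bounds finish the proof. The claim is trivial if $2C_0q^g>1$. ∎

**Theorem 4.2 (Exact fixed-budget exponent).** *Let $\rho'\le\rho$ be instances with no common optimal action, and put $\gamma_*=\max_a\gamma(\rho'_a,\rho_a)$. Let $N\to\infty$ with $1\le J=o(N)$.*

*(i) Suppose a sequence of $(N,J)$-learners outputs an optimal action under $\rho$ with probability bounded away from zero. Then, under $\rho'$, it outputs a nonoptimal action with probability at least*
$$
\exp\{-(\gamma_*+o(1))\sqrt{JN}\}.
$$

*(ii) Some sequence of $(N,J)$-learners, designed for this pair and never abstaining, has error at most $\exp\{-(\gamma_*-o(1))\sqrt{JN}\}$ under both instances.*

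*Proof.* By Cauchy–Schwarz, $\Xi\le\gamma_*\sqrt{JN}$. Apply (7) to the event that the output is optimal for $\rho$, and let $\varepsilon\downarrow0$. This proves (i).

For (ii), let $a$ attain $\gamma_*$. Fix $s\in(\rho'_a,\rho_a)$ and $\alpha\in(0,1/2)$ with $\varphi(s)<(1-\alpha)\varphi(\rho_a)$. Put $b=N/J$, and run $J$ guarded windows of $a$ with $g=\lfloor\alpha b\rfloor$ and $n=\lfloor(1-\alpha)b\rfloor$. Output an action optimal for $\rho$ if at least $(1-\alpha)J$ areas exceed $\varphi(s)(n+g)$. Otherwise output one optimal for $\rho'$.

Under $\rho$, Lemma 4.6(a) and (5) bound the error by $2^J(Ce^{-cb})^{\alpha J}\le e^{-c'N}$. Under $\rho'$, use Lemma 4.6(b) with $i=(1-2\alpha)J$ and $j=\alpha J$. The error is at most
$$
2^J\exp\{-(1-2\alpha)(\gamma(\rho'_a,s)-o(1))\sqrt{JN}\}+e^{-c'N}.
$$
Now $J\ll\sqrt{JN}\ll N$. A diagonal choice with $s\uparrow\rho_a$ and $\alpha\downarrow0$ proves (ii). ∎

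The order $\sqrt{JN}$ is also available within the search of [1]. Suppose the hierarchy satisfies the reachability and positive guardian-margin hypotheses of [1, Theorem 4.3] at $\rho$. We use only the following consequence of the deterministic part of that proof:

**(G)** There is $\varepsilon>0$ such that the search returns a master-grid optimizer whenever every active action, at every stage, is estimated within $\varepsilon$.

**Theorem 4.3 (Top-$K$ search with medians).** *Assume (G), with stages $0,\dots,L$. Put $b=N/J$ and $k=\lfloor J/((L+1)M)\rfloor$. At each stage, estimate each active action $a$ by the median cost-to-duration ratio of $k$ new guarded windows $(a,\lfloor\sqrt b\rfloor,\lfloor b/2\rfloor)$, run in a fixed order. There are $c,b_0>0$, depending on the instance and hierarchy, such that this is an $(N,J)$-learner with error at most $e^{-c\sqrt{JN}}$ whenever $(L+1)M\le J\le N/b_0$.*

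*Proof.* The budgets hold for $b\ge4$. A window of length $n$ has cost-to-duration ratio
$$
\sigma_aY_n/T_n+\mu_a-p_a\lambda_an/T_n .
$$
For a small fixed $\eta$, this is within $\varepsilon$ of $f_a(\rho_a)$ unless
$$
Y_n\le(\varphi(\rho_a)-\eta)n,\qquad Y_n>(\varphi(\rho_a)+\eta)n,\qquad\text{or}\qquad|T_n-n|>\eta n .
$$
An inaccurate median requires one of these three events to occur in at least $k/6$ windows.

Condition on the history at the start of the stage. Lemma 4.6 and (5) bound the first two counts, with $i=j=k/12$ in part (b). The durations are independent Gamma variables, which bounds the third. By (3), the starting value of $V$ has bounded mean. Each median is therefore inaccurate with probability at most $C2^k(Ce^{-c\sqrt b})^{k/12}$. Sum over stages and actions, take $b_0$ large, and use $k\ge J/(2(L+1)M)$. ∎

### 4.5 The certification threshold

Suppose $\rho$ has a unique optimal action $a^*$, with cost $f^*$. Its *rivals* are
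$$
\mathcal R=\{a\ne a^*:f_a(0)<f^*\}.
$$
These are the actions that would beat $a^*$ at a sufficiently small load. Call $\rho$ *nondegenerate* if, in addition, $\mathcal R\ne\varnothing$ and $f_a(0)\ne f^*$ for all $a$. For a rival $a$, define $r_a\in(0,\rho_a)$ by $f_a(r_a)=f^*$, and put $\Delta_a=f_a(\rho_a)-f^*$ and $\gamma_a=\gamma(r_a,\rho_a)$. Set
$$
\Gamma(\rho)=\sum_{a\in\mathcal R}\frac1{\gamma_a}
=\sum_{a\in\mathcal R}\frac{\sqrt{\sigma_a}}{\kappa(r_a)\sqrt{\Delta_a}}. \tag{8}
$$

**Theorem 4.4 (Sharp threshold for certification).** *Let $N\to\infty$ and $1\le J=o(N)$, and suppose that*
$$
\frac{\log(1/\delta)}{\sqrt{JN}}\longrightarrow\beta\in(0,\infty).
$$
*Let $\rho$ be nondegenerate, and write $\Gamma=\Gamma(\rho)$.*

*(i) For every sequence of $\delta$-correct $(N,J)$-learners and every $\eta>0$,*
$$
P_\rho\Big(\text{output }a^*,\ \ \Big(1-\frac{J_{a^*}}J\Big)\Big(1-\frac{N_{a^*}}N\Big)\le\beta^2\Gamma^2-\eta\Big)\longrightarrow0. \tag{9}
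$$
*In particular, if $\beta\Gamma>1$, the probability of outputting $a^*$ tends to zero.*

*(ii) If $J\to\infty$, the procedure of Section 3 is $\delta$-correct for all sufficiently large $N$. If also $\beta\Gamma<1$, it outputs $a^*$ with probability tending to one.*

*Proof. Lower bound.* Fix $\varepsilon\in(0,\beta)$ and a rival $a$. Choose $r<r_a$ so close to $r_a$ that
$$
\gamma(r,\rho_a)(\beta-\varepsilon)\le\gamma_a(\beta-\varepsilon/2).
$$
Obtain $\rho'$ from $\rho$ by replacing $\rho_a$ with $r$. Then $a^*$ is not optimal for $\rho'$, so $P_{\rho'}(\text{output }a^*)\le\delta$. Also $\Xi=\gamma(r,\rho_a)\sqrt{J_aN_a}$. Theorem 4.1, with tolerance $\varepsilon/4$, gives
$$
P_\rho\big(\text{output }a^*,\ \gamma_a\sqrt{J_aN_a}\le(\beta-\varepsilon)\sqrt{JN}\big)
\le\delta e^{(\beta-\varepsilon/4)\sqrt{JN}}+o(1)\longrightarrow0 .
$$
Outside an event of vanishing probability, outputting $a^*$ therefore implies
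$$
(\beta-\varepsilon)\Gamma\sqrt{JN}<\sum_{a\in\mathcal R}\sqrt{J_aN_a}\le\sqrt{(J-J_{a^*})(N-N_{a^*})}.
$$
Taking $\varepsilon$ small proves (9).

*Correctness of the procedure.* For this step let $\rho$ be any instance, and fix an optimal action $a^\circ$. The pilot area $y_a$ dominates a variable with distribution function $F^{\rho_a}_{n_0}$. Hence
$$
P(\hat\rho_a<\rho_a)\le P\big(F^{\rho_a}_{n_0}(y_a)\le\delta/(2M)\big)\le\delta/(2M).
$$
So $\hat\rho\ge\rho$ outside an event of probability $\delta/2$.

Suppose that $\hat\rho\ge\rho$ and $\hat a$ is not optimal. Then $\hat f>f_{a^\circ}(\rho_{a^\circ})$, so $a^\circ\in\hat{\mathcal R}$ and $\rho_{a^\circ}<\hat r_{a^\circ}$. Condition on the pilot, including its terminal workload $X$, and write $k=k_{a^\circ}$. Apply Lemma 4.6(b) with $i=(1-2\alpha)k$ and $j=\alpha k$. The conditional probability of outputting $\hat a$ is at most
$$
2^ke^{-J}\frac\delta4+2^kV(X)(2C_0q^g)^{\alpha k}
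\le\frac\delta4+2^JV(X)e^{-c\alpha^3N}.
$$
Here we used $k\ge\alpha J/2$ and $g\sim\alpha b\to\infty$. By (3), $EV(X)\le2C_0$. Moreover,
$$
\alpha^3N\ge b^{1/8}\sqrt{JN}\gg J+\log(1/\delta).
$$
The mean of the second term is thus eventually at most $\delta/4$. The constants come from Lemma 4.1 and are uniform over instances. This proves $\delta$-correctness.

*Success of the procedure.* Return to the nondegenerate instance. The workload at the start of each pilot window is tight by (3). Coupling with the empty-start path and using (5) gives $y_a/n_0\to\varphi(\rho_a)$ in probability. For any fixed $r\in(\rho_a,\bar\rho]$, with probability tending to one,
$$
F^r_{n_0}(y_a)\le Ce^{-cn_0}<\delta/(2M),
$$
because $n_0\gg\log(1/\delta)$. Monotonicity in the load then gives $\hat\rho_a\le r$. Together with $P(\hat\rho\ge\rho)\to1$, this shows that $\hat\rho\to\rho$ in probability.

By nondegeneracy, $\hat a=a^*$ and $\hat{\mathcal R}=\mathcal R$ with probability tending to one. For each rival, in probability,
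$$
\hat r_a\to r_a,\qquad\frac{k_a}J\to\frac1{\Gamma\gamma_a},\qquad\frac{t_a}{\sqrt b}\to\beta\Gamma\gamma_a<\gamma_a .
$$
Choose $r_a<r<s<\rho_a$ with $\gamma(r,s)>\beta\Gamma\gamma_a$. By monotonicity and (5), with probability tending to one,
$$
\bar F^{\hat r_a}_{n+g}\big(\varphi(s)(n+g)\big)\le e^{-(\gamma(r,s)-o(1))\sqrt b}\le e^{-t_a}.
$$
In that case $y_a^*\le\varphi(s)b$. Since $n\sim b$ and $s<\rho_a$, Lemma 4.6(a) bounds the conditional probability that the requirement for $a$ in Step 4 fails by $\{2(Ce^{-cb})^\alpha\}^{k_a}$. This tends to zero because $\alpha b\to\infty$. ∎

**Remark 4.1 (Where the budget goes).** As $\beta\Gamma\uparrow1$, (9) forces the best action's shares of readings and of recorded arrivals to vanish. The procedure gives rival $a$ the fraction $1/(\Gamma\gamma_a)$ of both budgets. By contrast, the schedule of [1] operates its final recommendation for at least as many cycles as any other action.

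**Remark 4.2 (Sequential stopping).** Part (i) also covers learners with no preset budget. Such a learner becomes an $(N,J)$-learner, and stays $\delta$-correct, if it abstains just before exceeding either budget.

## 5 Worked Examples

**The pricing and capacity benchmark.** Consider the $17\times17$ master grid on $[6.5,10]\times[3.5,7]$ in [1, Section 5.2]. Let the mean work be a single unknown number $\omega\le1$, common to all actions. At $\omega=1$, the unique grid optimizer reported there has speed $8.46875$. As $\omega\downarrow0$, the costs converge to $\mu-p\lambda(p)$. Hence, for small $\omega$, every optimizer has speed $6.5$.

These two instances are ordered and share no optimal action, so Theorem 4.2 applies. With a bounded number of block totals, no learner has exponentially small error at both, even if it knows the demand curve and the two possible values of $\omega$. This obstruction does not need action-dependent work.

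**Two actions.** Suppose two actions have the same known parameters and loads $0.5$ and $0.8$. The only rival has $r_a=0.5$, and
$$
\gamma(0.5,0.8)^2=8(0.75-\log2)(3.2-0.5)\approx1.228 .
$$
For $1\ll J\ll\log(1/\delta)$, the certification threshold is $N\approx0.814\log^2(1/\delta)/J$. Asymptotically, the whole budget goes to the worse action.

## 6 Discussion

**What the lower bound restricts.** The learner may use any function of its readings and any adaptive schedule. Each window must use one action and have its length chosen before it starts, and only its cost and duration are reported. The choice of statistic matters. For example, the total arriving work would be sufficient for the load. The theorems measure the price of relying on aggregated objective values.

**Guards and model knowledge.** The lower bounds also apply when unrecorded operation is forbidden. The upper bounds then need at most twice as many readings, since each guard can be read and discarded. We have not determined the exact constant in that variant. The procedures that attain the exact constants use the $M/M/1$ model. The median rule does not, but attains only the order.

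**Limitations.** The instance is fixed while the budget grows. The results are not uniform in small gaps or heavy traffic, and they do not prescribe budgets at moderate confidence. For bounded $J$, Theorem 4.2 is exact, whereas Theorem 4.4 gives only the lower bound. Exact constants for $J$ proportional to $\log(1/\delta)$, and for other service distributions, remain open.

## 7 Conclusion

In the persistent $M/M/1$ workload model, one reading of $n$ arrivals carries only order $\sqrt n$ evidence against a lighter load. With $J=o(N)$ readings, the polynomial error bound of [1] can be improved to $e^{-c\sqrt{JN}}$. No learner improves this order on an ordered pair of instances with no common optimal action. For certification at a nondegenerate instance with $1\ll J\ll\log(1/\delta)$, readings and arrivals substitute for each other through their product, and the threshold is $\Gamma^2\log^2(1/\delta)$.

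## References

[1] M. Nozohour Yazdi and Y. Q. Zhao. Direct sample-average learning for queueing control: Gradient-free Top-$K$ coarse-to-fine optimization. arXiv:2610.26653, 2026.

[2] S. P. Meyn. Large deviation asymptotics and control variates for simulating large functions. *Annals of Applied Probability* 16, 2006.

[3] K. R. Duffy and S. P. Meyn. Most likely paths to error when estimating the mean of a reflected random walk. *Performance Evaluation* 67, 2010.

[4] J. Blanchet, P. W. Glynn, and S. Meyn. Large deviations for the empirical mean of an $M/M/1$ queue. *Queueing Systems* 73:425–446, 2013.

[5] M. Bazhba, J. Blanchet, C.-H. Rhee, and B. Zwart. Sample-path large deviations for unbounded additive functionals of the reflected random walk. arXiv:2003.14381.

[6] K. R. Duffy and S. P. Meyn. Large deviation asymptotics for busy periods. *Stochastic Systems* 4:300–319, 2014.

[7] E. Perfilev and V. Wachtel. Local asymptotics for the area under the random walk excursion. *Advances in Applied Probability* 50, 2018.

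[8] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

[9] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *Conference on Learning Theory*, 2016.

[10] V. Moulos. Optimal best Markovian arm identification with fixed confidence. arXiv:1912.00636, 2019.

[11] T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

[12] A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

[13] P. Glynn and S. Juneja. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

[14] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6:4–22, 1985.

[15] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics* 44, 2016.

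[16] Z. S. Karnin. Verification based solution for structured MAB problems. *Advances in Neural Information Processing Systems*, 2016.

[17] A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. *Theory of Probability and Its Applications* 14, 1969.
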